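\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\mech}[2]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}\small
#1\begin{enumerate}\setlength{\itemsep}{1pt}#2\end{enumerate}
\end{minipage}}\end{center}}

\title{Oracle Mechanisms Beyond Submodularity:\\
Budget Feasible Mechanisms for XOS Valuations\\
from Certifying Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle mechanism turns an approximation algorithm for a buyer's budgeted optimization problem into a truthful budget feasible mechanism. For monotone submodular valuations, Jalaly and Tardos obtain a $4r+1$ approximation from an $r$ approximation algorithm. For the wider class of XOS valuations, the known constant factor mechanisms need exact demand queries. Those that can work with an approximation algorithm lose a factor of order $\log n/\log\log n$, where $n$ is the number of sellers.

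We reduce this loss exponentially, in quasi-polynomial time. Suppose we are given the values of single items, and any deterministic $r$ approximation algorithm that certifies the value of its solution by an additive lower bound on the valuation. We construct a prior-free, universally truthful, budget feasible mechanism with approximation ratio $O(r(\log\log n)^7)$, using $n^{O(\log n)}$ time and calls to the algorithm. The algorithm need not be monotone or come from a relaxation, and the market need not be large. Under the same assumptions, and with $r$ known, we also give a polynomial time mechanism with ratio $O(r^{3/2}\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

In budget feasible mechanism design \cite{Sin10}, a buyer procures items from sellers with private costs, and must keep the payments that make them truthful within her budget. She faces a computational problem and an incentive problem at once. We ask how far a solution to the first one can be reused to solve both.

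Anari, Goel and Nikzad \cite{AGN14} and Jalaly and Tardos \cite{JT17} studied this question for monotone submodular valuations. The \emph{oracle mechanisms} of \cite{JT17} take an $r$ approximation algorithm and achieve ratio $4r+1$, or $r+1$ in large markets. They choose the winners greedily, and use the algorithm only to decide when to stop. Beyond submodularity the greedy order is of no use, and the winners have to come from the algorithm itself. But an approximation algorithm may drop a seller because he lowered his cost, and it may change its whole solution whenever one bid changes. We show that for XOS valuations this behavior can be handled at a small loss.

\paragraph{Our Model}
A buyer with budget $B=1$ faces a set $A$ of $n$ sellers. Seller $i$ has one item and a private cost $c_i\ge 0$, and there is no prior on the costs. The valuation $v$ is \emph{XOS}, that is, a maximum of nonnegative additive functions. We write $\opt(q,\beta)$ for the largest value of a set with total price at most $\beta$ under prices $q$. Our benchmark is $\opt=\opt(c,1)$. Our mechanisms are distributions over deterministic mechanisms, each of which is truthful, individually rational, and pays at most $1$ in total.

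A \emph{certificate} is a vector $a\in\mathbb R_{\ge0}^A$ with $a(T)\le v(T)$ for all $T\subseteq A$, where $a(T)=\sum_{i\in T}a_i$. A \emph{certifying $r$ approximation oracle} is a deterministic procedure $\textsc{Oracle}(q,\beta)$ that, for prices $q\in(0,\infty]^A$ and a budget $\beta$, returns a certificate $a$ with
\[
q(\supp a)\le\beta\qquad\text{and}\qquad a(A)\ge \opt(q,\beta)/r .
\]
We access $v$ only through this oracle and the $n$ values $v(i)$ of single items. An algorithm that returns a set becomes certifying after one standard XOS query, which asks for an additive function attaining the maximum on that set. When $v$ is the optimum of an assignment problem, any feasible assignment provides a certificate (Section~\ref{sec:app}). In running times, oracle calls, arithmetic operations and random draws have unit cost.

\paragraph{Our Contribution}
Our main result is an $O(r(\log\log n)^7)$ approximation mechanism in this model, with running time $n^{O(\log n)}$. Table~\ref{tab} compares our bounds with earlier ones.

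\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Polynomial time & Time $n^{O(\log n)}$\\ \hline
Previous work \cite{BCGL12,BGGST22} & $O(\log n/\log\log n)$ & $O(\log n/\log\log n)$\\ \hline
Our results & $O(\sqrt{\log n})$ & $O((\log\log n)^7)$\\ \hline
\end{tabular}
\caption{\small Prior-free guarantees for XOS valuations, given a certifying oracle with constant ratio $r$. The first row is the best we know of. It also holds for subadditive valuations and without certificates.}
\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:closure} we make an arbitrary selection rule monotone, by also hiring the sellers who would have been selected at a higher bid. We call the resulting bound on the expected payments the \emph{load} of the rule. A rule with small load gives a mechanism that never exceeds the budget.

\item In Section~\ref{sec:poly} we call the oracle on randomly raised bids. Either the load is small, or the oracle reveals that a very cheap solution exists. When $r$ is known, this gives a polynomial time $O(r^{3/2}\sqrt{\log n})$ approximation.

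\item In Section~\ref{sec:main} we prove the main result. We show that an oracle can obstruct the mechanism only by giving away information about the costs of the optimal sellers, even if it never returns the optimal set. Each seller has a list of possible prices. From a small sample of bids, we either obtain a valuable rule with small load, or halve the list of every other seller while keeping the right price for most of the optimum. The lists can be halved only $O(\log\log n)$ times. This mechanism does not need to know $r$.

\item In Section~\ref{sec:app} we apply both mechanisms to crowdsourcing markets with arbitrary downward closed constraints on the assignment of workers to tasks.
\end{itemize}

We do not know whether the loss can be made constant, whether the main bound can be reached in polynomial time, or whether it extends to subadditive valuations.

\paragraph{Related Work}
Singer \cite{Sin10} gave the first constant factor mechanism for monotone submodular valuations. The constant was improved in \cite{CGL11,JT17,BGGST22}, among others, and recently to $3.796$ by Han and Lu \cite{HL26}.

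Dobzinski, Papadimitriou and Singer \cite{DPS11} obtained $O(\log^2 n)$ for subadditive valuations by posting a uniform price. Bei, Chen, Gravin and Lu \cite{BCGL12} improved this to $O(\log n/\log\log n)$, and Balkanski et al.\ \cite{BGGST22} matched that bound with a deterministic clock auction. The last two mechanisms use demand queries only to solve budgeted problems approximately, so they can be run with an approximation algorithm. The better guarantees we know of rely on exact demand queries. These include the constant for XOS valuations in \cite{BCGL12}, and the bounds of Neogi, Pashkovich and Swamy: $28$ for XOS \cite{NPS24} and $O(\log\log n)$ for subadditive valuations \cite{NPS25}. Exact demand queries are often NP-hard even when the budgeted problem has a constant factor approximation.

Reductions with ratio $O(r)$ are known when every item has one fixed value and the purchased set must be independent \cite{ABM16,LMSZ17}. There the value of an item suggests its price. In our setting the same item may have very different values in different solutions. For welfare maximization, reductions are known for algorithms that round a linear program \cite{LS11} and in Bayesian settings \cite{HL10}, while \cite{CIL12} rules out general worst case reductions. Our buyer differs in that she may hire sellers she does not need.

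We use several existing ideas. Jalaly and Tardos \cite{JT17} restore monotonicity by leaving a seller out of the oracle call, or by maximizing over his higher bids, and Section~\ref{sec:closure} starts from the second device. Learning from a sample of sellers who are not hired follows \cite{BCGL12}. The updates in Section~\ref{sec:main} are a form of boosting \cite{FS97}, which was used to shrink lists of labels in \cite{BDMM23}. Building a list by trying each possible bid of a new seller is the idea behind conformal prediction \cite{VGS05}.

\section{Preliminaries}

We specify allocation rules and pay threshold payments, relying on the following standard fact.

\begin{theorem}[\cite{Mye81}]\label{thm:myerson}
Suppose that a deterministic allocation rule is monotone: a winner who lowers his bid still wins. Pay each winner the supremum of his winning bids, and pay the losers nothing. The resulting mechanism is truthful and individually rational.
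\end{theorem}

Let $v^*=\max\{v(i):c_i\le1\}$. We may assume that $v^*>0$ and $n\ge2$. The mechanism \textsc{Single} hires the most valuable seller who bids at most $1$, with fixed tie-breaking, and pays him $1$. It is truthful and obtains $v^*$.

\emph{Price levels.} Let $L$ be the least power of two with $L\ge1+\log_2n$, and set
\[
d=\log_2L,\qquad \theta=\frac1{2d+2}\le\frac14 .
\]
Thus $1/\theta=O(\log\log n)$. The \emph{levels} are the $L$ prices $\theta,\theta/2,\dots,\theta/2^{L-1}$. Let $\hat c_i$ be the least level that is at least $c_i$, or $\infty$ if there is none. If $c_i\le\theta$ then $\hat c_i\le2c_i+1/n$.

Take an optimal set and an additive function that attains its value. Fewer than $1/\theta$ of its sellers cost more than $\theta$. Let $O$ consist of its other sellers, let $a^*$ be the additive function restricted to $O$, and let $W=a^*(O)$. Lowering coordinates of a certificate gives a certificate, so $a^*$ is one. We have
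\begin{equation}\label{eq:O}
\hat c(O)\le3,\qquad a_i^*\le v^*\text{ for all }i,\qquad \opt\le W+v^*/\theta .
\end{equation}
Both our mechanisms run \textsc{Single} with constant probability. So it suffices to compete with $W$, and we may assume $W>0$.

\begin{lemma}\label{lem:sample}
Let $b\in[0,v^*]^A$ and $b(A)\le Z$. If $J$ contains each seller independently with probability at most $\theta$, then $\E[(b(J)-2\theta Z)^+]\le v^*/4$.
\end{lemma}
\begin{proof}
Assume $Z>0$, and let $X=b(J)-\E[b(J)]$. Then $(b(J)-2\theta Z)^+\le(X-\theta Z)^+\le X^2/(4\theta Z)$, and $\E[X^2]\le\theta v^*Z$.
\end{proof}

\section{From Selection Rules to Mechanisms}\label{sec:closure}

Suppose that each seller $i$ has a fixed \emph{list} $V_i$ of levels. A \emph{profile} is a vector $x$ with $x_i\in V_i\cup\{\infty\}$. The bids define a profile, by rounding each bid up to the seller's list. A \emph{selection rule} $\mathcal A$ is a randomized algorithm that maps a profile $x$ to a certificate $\mathcal A(x)$ with $x(\supp\mathcal A(x))\le3$. It need not be monotone. Its \emph{load} at $x$ is
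\[
\load(x)=\sum_i\ \sum_{p\in V_i,\ p\ge x_i}p\cdot\Pr[i\in\supp\mathcal A(p,x_{-i})].
\]
The following mechanism has an integer parameter $D\ge3$.

\mech{\textsc{Closure}$(\mathcal A,D)$}{
\item Independently for every profile $y$, run $\mathcal A(y)$. Split the support into $12D$ possibly empty parts, each of price at most $1/4$ under $y$. Let $S(y)$ be a uniformly random part, and let $a^y$ be the certificate restricted to $S(y)$.
\item Let $\pi_i(y_{-i})$ be the largest $p\in V_i$ with $i\in S(p,y_{-i})$, or $0$ if there is none. Call $y$ \emph{safe} if $\sum_{i:\,y_i\le\pi_i(y_{-i})}\pi_i(y_{-i})\le1$.
\item At the profile $x$ of the bids, hire $i$ if $x_i\le\pi_i(x_{-i})$ and $(p,x_{-i})$ is safe for all $p\in V_i$ with $p\le x_i$.}

To find the split, start from single sellers and merge parts while possible. At most one part is left with price at most $1/8$, so there are at most $25$ parts.

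\begin{lemma}\label{lem:closure}
\textsc{Closure}$(\mathcal A,D)$ is universally truthful, individually rational and budget feasible. Suppose that the load is at most $D$ at $x$, and at every profile obtained by lowering one finite coordinate of $x$. Then the set $H$ hired at $x$ satisfies
\[
\E[v(H)]\ \ge\ \E[a^x(H)]\ \ge\ \frac{\E[\mathcal A(x)(A)]}{24D}.
\]
\end{lemma}
\begin{proof}
Fix the coins. Both conditions of step 3 remain true when $i$ lowers his bid, so Theorem~\ref{thm:myerson} applies, and $i$ is paid at most $\pi_i(x_{-i})$. If anyone is hired then $x$ is safe, so the payments sum to at most $1$.

For the value, condition on the outcome of step 1 at $x$, and let $i\in S(x)$. It suffices to show that $i$ is hired with probability at least $1/2$. Fix $y=(p,x_{-i})$ with $p\le x_i$. The sum that decides whether $y$ is safe is at most
\[
y(S(y))+\sum_j\ \sum_{p'\in V_j,\ p'>y_j}p'\cdot\one[j\in S(p',y_{-j})].
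\]
The first term is at most $1/4$. The terms of the double sum involve distinct profiles. At most one involves $x$, and it is at most $\theta\le1/4$. The others are independent, lie in $[0,\theta]$, and have total mean at most $\load(y)/(12D)\le1/12$. By the Chernoff bound, their sum exceeds $1/2$ with probability at most
\[
(e/6)^{1/(2\theta)}\le2^{-(d+1)}=\frac1{2L}.
\]
A union bound over the at most $L$ choices of $p$ completes the proof.
\end{proof}

The threshold payment of a winner is found by trying each price on his list. The allocation and the payments depend only on profiles that differ from $x$ in at most two coordinates. So we carry out step 1 only for those profiles, using $O(n^2L^2)$ runs of $\mathcal A$.

\section{A Simple Polynomial Time Oracle Mechanism}\label{sec:poly}

In this section every list contains all $L$ levels. We use the following selection rule, with a parameter $\beta\le3$.

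\mech{\textsc{Noisy}$_\beta(x)$}{
\item Independently for each seller, let $j_i$ be $0$ with probability $1/2$, uniform in $\{1,\dots,d\}$ with probability $1/4$, and uniform in $\{1,\dots,L\}$ with probability $1/4$. Let $y_i=2^{j_i}x_i$ if this is a level, and $y_i=\infty$ otherwise.
\item Let $a=\textsc{Oracle}(y,\beta)$. Return $a$ restricted to $S=\{i\in\supp a:\ a_i\ge a(A)\,y_i/(2\beta)\}$.}

Let $F=\{i\in S:j_i>d\}$. The bids of these sellers were raised by a factor of more than $L$.

\begin{lemma}\label{lem:noisy}
The certificate returned by \textsc{Noisy}$_\beta(x)$ has expected total at least $\opt(x,\beta)/(4r)$, and
\[
\load(x)\le8d\,\E[y(S\setminus F)]+8L\,\E[y(F)].
\]
\end{lemma}
\begin{proof}
Each seller of an optimal set keeps his price with probability $1/2$. Since $v$ is XOS, $\E[a(A)]\ge\opt(x,\beta)/(2r)$. Restricting to $S$ removes at most half of $a(A)$.

Let $s_i(z)$ be the probability that $i\in S$ when $y_i$ is set to $z$. It does not depend on $x_i$. The levels up to $z$ sum to less than $2z$, so $\load(x)\le2\sum_i\sum_{z\ge x_i}z\,s_i(z)$. A level $z=2^jx_i$ is the value of $y_i$ with probability at least $1/(4d)$ if $0\le j\le d$, and at least $1/(4L)$ if $j>d$. This gives the bound.
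\end{proof}

Let $f=\sqrt{r/L}$. The mechanism \textsc{Noisy-OM} runs one of
\[
\textsc{Single},\qquad \textsc{Closure}(\textsc{Noisy}_3,\lceil24d+8Lf\rceil),\qquad \textsc{Closure}(\textsc{Noisy}_{3/L},24),
\]
each with probability $1/3$.

\begin{theorem}\label{thm:poly}
For XOS valuations, given the values of single items, a certifying $r$ approximation oracle and the number $r$, \textsc{Noisy-OM} is universally truthful, individually rational and budget feasible. It runs in polynomial time and has approximation ratio $O(r^{3/2}\sqrt{\log n})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:closure}, only the ratio needs proof. If $v^*\ge fW/(96r)$ then \textsc{Single} suffices, so assume otherwise. Let $x=\hat c$. Consider \textsc{Noisy}$_3$ at $x$ and at the profiles obtained by lowering one finite coordinate of $x$.

\emph{Case 1: $\E[y(F)]\le f$ at all these profiles.} Their loads are at most $24d+8Lf=O(\sqrt{rL})$. Since $\opt(x,3)\ge W$, Lemmas~\ref{lem:closure} and~\ref{lem:noisy} show that the second mechanism obtains $\Omega(W/(r^{3/2}\sqrt L))$.

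\emph{Case 2: $\E[y(F)]>f$ at one of these profiles, $x'$.} In the run at $x'$, let $Z=a^*(\{i:j_i=0\})$. Chebyshev's inequality gives $\Pr[Z<W/4]\le4v^*/W\le f/24$. Since $y(F)\le3$, some outcome has both $Z\ge W/4$ and $y(F)\ge f/2$. In that outcome $a(A)\ge W/(4r)$, and hence
\[
a(F)\ge\frac{a(A)\,y(F)}6\ge\frac{fW}{48r},\qquad x'(F)\le\frac3L .
\]
Removing from $F$ the seller, if any, on whom $x'$ and $x$ differ shows that $\opt(x,3/L)\ge fW/(96r)$. By Lemma~\ref{lem:noisy}, the load of \textsc{Noisy}$_{3/L}$ is at most $24$ at every profile. So the third mechanism obtains $\Omega(fW/r^2)=\Omega(W/(r^{3/2}\sqrt L))$.

The theorem now follows from \eqref{eq:O}.
\end{proof}

\section{An $O(r(\log\log n)^7)$ Approximation Oracle Mechanism}\label{sec:main}

The difficult case for \textsc{Noisy-OM} is an oracle that uses each seller at about $\sqrt L$ scattered levels. These are too many to pay for, and too few to hit by raising bids at random. We will turn this behavior into a shorter list for each seller.

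In Sections~\ref{sec:pack}--\ref{sec:select} we fix a target value $\tau>0$, and lists of a common size $m\le L$ that is a power of two. We name the prices on a list by their \emph{ranks} $1,\dots,m$, in increasing order. The price of rank $\ell$ for seller $i$ is $p_i(\ell)$, so $p_i(\ell+1)\ge2p_i(\ell)$. From now on profiles are written in ranks. Seller $i$ is \emph{present} in $x$ if $x_i\ne\infty$.

\subsection{Packing Solutions}\label{sec:pack}

We collect solutions from the oracle, subject to a capacity $\omega_i>0$ on the total use of each seller.

\mech{\textsc{Pack}$(x,\omega)$. Start with an empty collection of pairs $(\mu,b)$. A present seller $i$ is \emph{saturated} when $\sum\mu b_i=\omega_i$. Repeat:}{
\item Let $a=\textsc{Oracle}(q,3)$, where $q_i=p_i(x_i)$ for present unsaturated sellers and $q_i=\infty$ for the others. If $a(A)<2\tau$, stop.
\item Let $b=2a/a(A)$, and then set to zero every coordinate of its support with $b_i<q_i/3$.
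\item Add $(\mu,b)$, with the largest $\mu$ that keeps $\sum\mu b_i\le\omega_i$ for all $i$.}

Step 2 removes total weight at most $1$, so $1\le b(A)\le2$. Also $\tau b\le a$, so $\tau b$ is a certificate. Each pair saturates a new seller, so there are at most $n+1$ oracle calls.

A \emph{random solution} of the packing is one of its vectors $b$, drawn with probability proportional to $\mu$. It is the zero vector if the collection is empty. The \emph{usage} $u$ is the mean of a random solution.

\begin{lemma}\label{lem:pack}
Let $\Psi$ be the total capacity of the present sellers. When \textsc{Pack} stops:
\begin{enumerate}
\item[(a)] $u(A)\le2$, and a present seller $i$ is in the support of a random solution with probability at most $3u_i/p_i(x_i)$;
\item[(b)] every saturated seller has $\omega_i\le\Psi u_i$;
\item[(c)] every set of present unsaturated sellers with total price at most $3$ has value less than $2r\tau$.
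\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from step 2, and part (c) from the stopping condition. For (b), a saturated seller has $\omega_i=u_i\sum\mu$, and $\sum\mu\le\sum\mu\,b(A)\le\Psi$.
\end{proof}

\subsection{Peaks and Shortlists}\label{sec:peaks}

A \emph{block} is a set of ranks of the form $\{k2^j+1,\dots,(k+1)2^j\}\subseteq\{1,\dots,m\}$. Let $t\in\mathbb R_{\ge0}^m$. Rank $\ell$ is a \emph{peak} of $t$ if some block $K$ containing $\ell$ satisfies
\[
|\{z\in K:t(z)\ge t(\ell)\}|\le\theta|K|/4 .
\]

\begin{lemma}\label{lem:peaks}
Every vector $t$ has at most $m/8$ peaks.
\end{lemma}
\begin{proof}
A block $K$ witnesses at most $\theta|K|/4$ peaks, as one sees from the witnessed peak with the smallest value. Blocks of size one witness none. There are at most $d$ other sizes, and the blocks of each size partition the ranks. So there are at most $d\theta m/4\le m/8$ peaks.
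\end{proof}

Let $R=\lceil\log_2n\rceil$. We define capacities $\omega^s(x)$ for all profiles $x$ at once, starting from $\omega_i^0(x)=1$.

\mech{Round $s$, for $s=0,\dots,R-1$}{
\item Let $u^s(x)$ be the usage of \textsc{Pack}$(x,\omega^s(x))$.
\item Let $t_i^s(x_{-i})$ be the vector $\big(u_i^s(1,x_{-i}),\dots,u_i^s(m,x_{-i})\big)$.
\item If $i$ is saturated in \textsc{Pack}$(x,\omega^s(x))$ and $x_i$ is not a peak of $t_i^s(x_{-i})$, let $\omega_i^{s+1}(x)=\omega_i^s(x)$. Otherwise let $\omega_i^{s+1}(x)=\omega_i^s(x)/16$.}

Each entry of $t_i^s(x_{-i})$ comes from rerunning all earlier rounds with the corresponding rank for $i$. So this vector does not depend on $x_i$, not even through the capacities of other sellers. Round $s$ at a profile needs round $s-1$ at no more than $nm+1$ profiles. Hence each quantity above can be computed in time $n^{O(\log n)}$.

We measure the usage away from peaks by
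\[
g^s(x)=\sum_{\substack{i\text{ present},\\ x_i\text{ not a peak of }t_i^s(x_{-i})}}u_i^s(x),
\qquad g(x)=\frac1R\sum_{s=0}^{R-1}g^s(x)\in[0,2].
\]
The \emph{shortlist} $\Lambda_i(x_{-i})$ is the set of ranks that are peaks of $t_i^s(x_{-i})$ in at least $R/4$ rounds. By Lemma~\ref{lem:peaks},
\begin{equation}\label{eq:short}
|\Lambda_i(x_{-i})|\le m/2 .
\end{equation}
The next lemma says that when $g$ is small, the shortlists are correct for most of the optimum.

\begin{lemma}\label{lem:boost}
Suppose $g(x)\le1/16$. Let $Q$ be a set of present sellers with total price at most $3$. Then
\[
a^*(\{i\in Q:x_i\notin\Lambda_i(x_{-i})\})\le8r\tau .
\]
\end{lemma}
\begin{proof}
Let $\Psi^s$ be the total of $\omega_i^s(x)$ over the present sellers. By Lemma~\ref{lem:pack}(b), the sellers who keep their capacity in round $s$ hold at most $\Psi^sg^s(x)$ of it. So $\Psi^{s+1}\le\Psi^s(1/16+g^s(x))$. The inequality of arithmetic and geometric means gives
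\[
\Psi^R\le n\,(1/16+g(x))^R\le n\,8^{-R}\le16^{-R/2}.
\]
Thus the capacity of \emph{every} present seller was reduced in at least $R/2$ rounds. If $x_i\notin\Lambda_i(x_{-i})$, then $x_i$ was a peak in fewer than $R/4$ rounds, so $i$ was unsaturated in more than $R/4$ rounds. By Lemma~\ref{lem:pack}(c), the unsaturated part of $Q$ has $a^*$-weight at most $2r\tau$ in each round. Summing over the rounds gives the claim.
\end{proof}

\subsection{The Selection Rule}\label{sec:select}

Next we show that usage away from peaks can be bought with small load. Let $P(j)=\theta/j$ for $1\le j\le L$. These numbers sum to at most $\theta(1+d)=1/2$. Let $P(0)\ge1/2$ be the remaining probability. The random profile $\textsc{Raise}(x)$ adds an independent draw from $P$ to the rank of each present seller, and replaces ranks above $m$ by $\infty$.

Let $\ell$ be a non-peak of $t$. We call it \emph{dominated} if some non-peak $z\ge\ell+2d$ has $t(z)\ge t(\ell)/2$, and a \emph{record} otherwise. The idea is that usage at records decays geometrically, which makes them affordable. Usage at a dominated rank can be replaced by usage at much higher prices, where the seller is a bargain.

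\mech{\textsc{Select}$(x)$}{
\item Let $y=\textsc{Raise}(x)$, choose $s\in\{0,\dots,R-1\}$ uniformly, and draw a random solution $b$ of \textsc{Pack}$(y,\omega^s(y))$.
\item Keep each $i\in\supp b$ with $y_i\ge x_i+d$. Keep any other $i\in\supp b$ with probability $\theta^2$ if $y_i$ is a record of $t_i^s(y_{-i})$, and drop him if it is not.
\item Return $\tau b$, restricted to the sellers kept.}

Raising ranks only increases prices, so this is a selection rule.

\begin{lemma}\label{lem:select}
At every profile $x$, \textsc{Select} has load at most $600/\theta$, and its certificate has expected total at least $\frac{\tau\theta^2}{49}\,\E[g(\textsc{Raise}(x))]$.
\end{lemma}
\begin{proof}
Fix a present seller $i$, and let $k=x_i$. Condition on $s$ and $y_{-i}$, whose distribution does not depend on the rank of $i$. Write $t=t_i^s(y_{-i})$, and define
\[
T=\sum_{z\ge k}P(z-k)\,t(z),\qquad T_{\rm far}=\sum_{z\ge k+d}P(z-k)\,t(z).
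\]
Here $T$ is the conditional mean of $u_i^s(y)$. We first claim that
\begin{equation}\label{eq:far}
t(\ell)\le24\,T_{\rm far}/\theta^2\qquad\text{for every non-peak }\ell\ge k+2d .
\end{equation}
Let $\Delta=\ell-k$, and take the block $K$ containing $\ell$ with $\Delta/4<|K|\le\Delta/2$. Every $z\in K$ has $d\le z-k\le3\Delta/2$, so $P(z-k)\ge2\theta/(3\Delta)$. Since $\ell$ is not a peak, more than $\theta\Delta/16$ of these ranks have $t(z)\ge t(\ell)$. Hence $T_{\rm far}\ge\theta^2t(\ell)/24$, as claimed.

\emph{Value.} The conditional mean contribution of $i$ to $g^s(y)$ is $T_{\rm rec}+T_{\rm dom}$, the parts of the sum $T$ over records and over dominated ranks. By \eqref{eq:far}, every dominated rank $z\ge k$ has $t(z)\le48T_{\rm far}/\theta^2$. So $T_{\rm dom}\le48T_{\rm far}/\theta^2$. The conditional mean of the $i$th coordinate of the output is therefore at least
\[
\tau\max\{T_{\rm far},\ \theta^2T_{\rm rec}\}\ \ge\ \frac{\tau\theta^2}{49}\,(T_{\rm rec}+T_{\rm dom}).
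\]
Taking expectations and summing over $i$ gives the bound on the value.

\emph{Load.} Ranks $k\le z<k+2d$ have $P(z-k)\ge\theta/(2d)\ge\theta^2$, so their values $t(z)$ sum to at most $T/\theta^2$. Let $z_1<z_2<\cdots$ be the records that are at least $k+2d$. Each has $t(z_j)\le24T/\theta^2$ by \eqref{eq:far}. The definition of a record gives $t(z_{j+2d})\le t(z_j)/2$. Since $2d\le1/\theta$,
\[
\sum_{\text{records }z\ge k}t(z)\le\frac T{\theta^2}+4d\cdot\frac{24T}{\theta^2}\le\frac{49T}{\theta^3}.
\]
Also $\sum_{z\ge k}t(z)\le LT/\theta$, because $P(j)\ge\theta/L$ for $0\le j\le L$.

Suppose $i$ reports rank $\ell$ and is raised to $z$. By Lemma~\ref{lem:pack}(a), he is in $\supp b$ with probability at most $3t(z)/p_i(z)$. Prices at least double from one rank to the next, and $2^d=L$. So his conditional contribution to the load is at most
\begin{align*}
\sum_{z\ge k}\frac{3t(z)}{p_i(z)}\sum_{\ell=k}^{z}p_i(\ell)\Big(\theta^2\one[z\text{ is a record}]+\one[\ell\le z-d]\Big)
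&\le6\theta^2\sum_{\text{records }z\ge k}t(z)+\frac6L\sum_{z\ge k}t(z)\\
&\le300\,T/\theta .
\end{align*}
Taking expectations, summing over $i$ and using $u^s(y)(A)\le2$ gives $\load(x)\le600/\theta$.
\end{proof}

\subsection{The Mechanism}

We learn the lists in phases $h=0,\dots,d$. Phase $h$ starts with a set $N_h$ of sellers whose bids have not been read, each with a list of size $L/2^h$. Initially $N_0=A$ and all lists are full. For $I\subseteq N_h$, let $x^I$ be the profile in which the bids of $I$ are rounded up to the current lists, and all other sellers are absent. Sellers outside $N_h$ always have infinite price.

\mech{Phase $h$, with target $\tau$}{
\item Let $I_h$ contain each seller of $N_h$ independently with probability $\theta$. Let $y=\textsc{Raise}(x^{I_h})$.
\item Let $N_{h+1}=N_h\setminus I_h$. Replace the list of each $i\in N_{h+1}$ by a sublist of half the size, rounded down, that contains the ranks in $\Lambda_i(y_{-i})$.}

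Such a sublist exists by \eqref{eq:short}, and we choose it by a fixed rule. It does not depend on the bid of any seller in $N_{h+1}$. Let $G_h$ be the value of $g(y)$ in phase $h$.

\begin{lemma}\label{lem:phases}
If $v^*\le\tau\le\theta^2W/(64r)$, then $\sum_{h=0}^d\E[G_h]\ge1/256$.
\end{lemma}
\begin{proof}
Let $O_h$ be the set of sellers $i\in O\cap N_h$ whose list contains $\hat c_i$ at the start of phase $h$. Then $O_0=O$. The lists are empty after phase $d$, so $O_{d+1}=\emptyset$.

Condition on the phases before $h$. For $i\in O_h$, let $\ell_i$ be the rank of $\hat c_i$. Define
\[
M=\{i\in O_h:\ell_i\notin\Lambda_i(y_{-i})\},\qquad Q=\{i\in O_h:y_i=\ell_i\}.
\]
Then $O_h\setminus O_{h+1}\subseteq I_h\cup M$. The event $i\in M$ depends only on $y_{-i}$. It is therefore independent of the event $i\in Q$, which has probability at least $\theta/2$. It follows that
\[
\E[a^*(M)]\le\frac2\theta\,\E[a^*(M\cap Q)].
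\]
The price of $Q$ is at most $3$ by \eqref{eq:O}, so Lemma~\ref{lem:boost} gives
\[
a^*(M\cap Q)\le8r\tau+a^*(I_h)\,\one[G_h>1/16]\le8r\tau+32\theta WG_h+(a^*(I_h)-2\theta W)^+ .
\]
Using Lemma~\ref{lem:sample} and $\E[a^*(I_h)]\le\theta W$, we get
\[
\E[a^*(O_h\setminus O_{h+1})]\le\theta W+\frac2\theta\Big(8r\tau+\frac{v^*}4\Big)+64W\,\E[G_h].
\]
Remove the conditioning and sum over the $d+1=1/(2\theta)$ phases:
\[
W\le\frac W2+\frac{8r\tau+v^*/4}{\theta^2}+64W\sum_h\E[G_h].
\]
The middle term is at most $W/4$ by the assumption on $\tau$, and the lemma follows.
\end{proof}

It remains to find a suitable target without knowing $W$ or $r$. Let $\mathcal T$ be the set of integer powers of $16$ that lie in $[v(i),nv(i)]$ for some $i\in A$. It has $O(n\log n)$ elements and does not depend on the bids. We test all these targets on one more sample.

\mech{\textsc{Learning-OM}. With probability $1/2$, run \textsc{Single}. Otherwise:}{
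\item Choose $h\in\{0,\dots,d\}$ uniformly. For every $\tau\in\mathcal T$, run phases $0,\dots,h-1$. All targets use the same samples $I_0,\dots,I_{h-1}$, and each target has its own lists.
\item Draw two independent samples $J$ and $I$ from $N_h$. Each contains every seller of $N_h$ independently with probability $\theta$.
\item Let each target $\tau$ \emph{pass} with probability $g(\textsc{Raise}(x^J))/2$, computed with $\tau$ and its lists. Let $\hat\tau$ be the largest target that passes. If none does, hire nobody.
\item Run \textsc{Closure}$(\textsc{Select},600/\theta)$ on the sellers of $I$, with target $\hat\tau$ and its lists. Hire and pay only those winners who are not in $J$.}

\begin{theorem}\label{thm:main}
For XOS valuations, given the values of single items and a certifying $r$ approximation oracle, \textsc{Learning-OM} is universally truthful, individually rational and budget feasible. It runs in time $n^{O(\log n)}$ and has approximation ratio $O(r(\log\log n)^7)$.
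\end{theorem}
\begin{proof}
Fix the coins. In the second branch only sellers of $I\setminus J$ can be hired, and their bids affect neither the lists nor $\hat\tau$. So the incentive and budget properties follow from Lemma~\ref{lem:closure}. The mechanism evaluates polynomially many of the quantities of Section~\ref{sec:peaks}, which gives the running time.

Let $\tau^*$ be the largest power of $16$ that is at most $\theta^2W/(64r)$. If $v^*>\tau^*$, then \textsc{Single} obtains $\Omega(\theta^2W/r)$ and we are done by \eqref{eq:O}. Otherwise $v^*\le\tau^*\le W\le nv^*$. Then $\tau^*\in\mathcal T$, and Lemma~\ref{lem:phases} applies to it.

Condition on step 1, and let $\gamma_\tau$ be the probability that $\tau$ passes. The sample $J$ has the distribution of $I_h$. So, averaging over step 1,
\begin{equation}\label{eq:gamma}
\E[\gamma_{\tau^*}]\ge\frac1{2(d+1)}\cdot\frac1{256}=\frac\theta{256}.
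\end{equation}
Still conditioning on step 1, let $\tau\in\mathcal T$ maximize $\tau\gamma_\tau^2$. A larger target $16^j\tau$ passes with probability at most $\gamma_\tau/4^j$. Hence
\[
\Pr[\hat\tau=\tau]\ge\gamma_\tau-\sum_{j\ge1}\gamma_\tau/4^j=2\gamma_\tau/3 .
\]
Consider running \textsc{Closure} on $I$ with this target $\tau$. This run is independent of $J$ and of step 3. In the notation of Lemma~\ref{lem:closure}, let $w_i=\E[a_i^x\one[i\in H]]$, where the expectation includes the choice of $I$. Then $0\le w_i\le v^*$. Since $I$ has the same distribution as $J$, Lemmas~\ref{lem:closure} and~\ref{lem:select} give
\[
w(A)\ge\frac\theta{24\cdot600}\cdot\frac{\tau\theta^2}{49}\cdot2\gamma_\tau=\kappa\,\theta^3\tau\gamma_\tau ,
\]
where $\kappa>0$ is an absolute constant. Since $2\theta\le1/2$, we have
\[
w(A\setminus J)\ge w(A)/2-(w(J)-2\theta w(A))^+ .
\]
By Lemma~\ref{lem:sample}, the conditional expected value of the second branch is at least
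\[
\E\big[\one[\hat\tau=\tau]\,w(A\setminus J)\big]\ \ge\ \frac{\kappa\theta^3}3\,\tau\gamma_\tau^2-\frac{v^*}4\ \ge\ \frac{\kappa\theta^3}3\,\tau^*\gamma_{\tau^*}^2-\frac{v^*}4 .
\]
Now average over step 1, using \eqref{eq:gamma}, Jensen's inequality and $\tau^*=\Omega(\theta^2W/r)$. The second branch obtains at least $\Omega(\theta^7W/r)-v^*/4$, and \textsc{Single} obtains $v^*$. So the mechanism obtains $\Omega(\theta^7W/r+v^*)$, which is $\Omega(\theta^7\opt/r)$ by \eqref{eq:O}.
\end{proof}

\section{Application to Hiring with Constraints on the Assignment}\label{sec:app}

In the crowdsourcing model of \cite{JT17}, workers and tasks form a bipartite graph with a nonnegative value on each edge. The value of a set of workers is that of their best matching, which is submodular. Further constraints, such as conflicts between assignments or shared equipment, can destroy submodularity and make exact optimization NP-hard.

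Let $\mathcal F$ be any downward closed family of assignments in which each worker has at most one task. We assume that every single edge is feasible. Let $v(S)$ be the largest value of an assignment in $\mathcal F$ that uses only workers of $S$. As in the general model of \cite{JT17}, a hired worker may be left without a task.

\begin{corollary}
Suppose a deterministic polynomial time algorithm finds, for any worker prices and budget, an affordable assignment in $\mathcal F$ within a known factor $r$ of the best one. Then the hiring problem has universally truthful, individually rational, budget feasible mechanisms with ratio $O(r^{3/2}\sqrt{\log n})$ in polynomial time, and with ratio $O(r(\log\log n)^7)$ in quasi-polynomial time. Both also find an assignment of the hired workers whose expected value meets the guarantee.
\end{corollary}
\begin{proof}
For $M\in\mathcal F$, let $a_i^M$ be the value of the edge of worker $i$ in $M$, or $0$ if he has none. Since $\mathcal F$ is downward closed, $v(S)=\max_{M\in\mathcal F}a^M(S)$. So $v$ is XOS, and the algorithm is a certifying oracle. The value $v(i)$ is that of the best edge at $i$. Theorems~\ref{thm:poly} and~\ref{thm:main} therefore apply.

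Outside \textsc{Single}, their proofs count only the weight $a^x$ of the hired sellers. The vector $a^x$ is coordinatewise at most $a^M$ for an assignment $M$ returned by the algorithm. Restricting $M$ to the hired workers gives the required assignment.
\end{proof}

\end{document}
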